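# A Sure Diagnostic for Markov Chain Monte Carlo with Data from the Prior Predictive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergence diagnostic can pass while the simulation it checks is wrong. Geyer (1992) suggested that a sure diagnostic could be obtained by moving in small steps from an easy distribution to the one of interest. This article shows that the suggestion fails for black-box tempering, but can be made to work for Bayesian posteriors by adding the observations one at a time. The guarantee is an average over data from the prior predictive distribution. One must be able to sample the prior and to evaluate and sample the conditional density of each observation. Each chain must preserve its posterior and make no use of later data. The diagnostic compares $N$ replicates with a reference. When it passes, it yields independent draws, and the expected total variation error on the event of passing is at most $8/N$. Nothing is assumed about mixing, and the constant depends on neither the model nor the number of observations. For reversible chains, the cost is controlled by asymptotic variances along the observed data sequence. If these are finite, the posterior mean of a bounded function is found to within $\varepsilon$, at fixed confidence, in order $\varepsilon^{-2}$ steps up to logarithms, without knowledge of the variances. Black-box lower bounds show that the rate $1/N$ is sharp and that the average over the data cannot be dropped.

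*Key words and phrases:* Markov chain, Monte Carlo, convergence diagnostic, sequential Monte Carlo, martingale, asymptotic variance, witch's hat.

## 1. INTRODUCTION

The user of Markov chain Monte Carlo wants to know whether a simulation that looks right is right. Neither one long run (Geyer, 1992) nor several runs (Gelman and Rubin, 1992) can settle this. The posterior may be a witch's hat, with much of its mass in a narrow peak that no run has visited. The runs then look stationary and agree with each other.

This is widely regarded as unavoidable. The standard diagnostics can all be fooled (Cowles and Carlin, 1996; Smola, 2026). Stationarity cannot be detected for arbitrary chains (Asmussen, Glynn and Thorisson, 1992), and deciding convergence is computationally hard in the worst case (Bhatnagar, Bogdanov and Mossel, 2011). Guarantees are available given special structure such as monotonicity (Propp and Wilson, 1996), or given enough time to visit every state (Hsu et al., 2019). Practical advice sets the possibility of a hidden mode aside (Margossian and Gelman, 2023).

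Geyer (1992, Sections 1 and 5), adapting an idea of Applegate, Kannan and Polson (1990), proposed a way out. Connect the chain of interest to one known to mix well, move along the connecting family in small steps, and check each step against the preceding ones. He gave no theorem, and there is an obstacle to proving one. A check at one step can show only that the mass missed at that step is small. It may then grow by a small factor at each later step, unseen, until it is nearly all of the mass.

The obstacle disappears for one kind of family. Let $\pi_k$ be the posterior given the first $k$ of $n$ observations. If the data come from the prior predictive distribution, posterior probabilities are martingales (Doob, 1949). Mass that has been missed therefore does not grow on average, and it suffices to measure each piece at the moment it is lost. We show that this can be done by simulation.

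The resulting diagnostic uses $N+1$ independent replicates. When it passes, it delivers independent draws from a distribution $\tilde\pi_n$, and

$$
E\big[\,\|\tilde\pi_n-\pi_n\|\,;\ \text{the diagnostic passes}\,\big]\le \frac 8N. \tag{1.1}
$$

Here $\|\cdot\|$ is total variation distance, and the expectation is over the simulation and the prior predictive distribution of the data. The chain used for $\pi_k$ must preserve $\pi_k$ and may depend only on the first $k$ observations. It may be slow, nonreversible or reducible, and the runs may have any length. Poor mixing causes alarms, but it cannot violate (1.1).

A diagnostic that never passed would also satisfy (1.1), so the second half of the problem is to show that this one passes when it should. For reversible chains, it is enough for the runs to be long compared with the asymptotic variances of the one-observation likelihoods. No spectral gap is needed. Only the variances along the observed data sequence enter, so the model may be intractable for other data sets. This distinguishes the result from validation on simulated data (Grosse, Ancha and Roy, 2016), the closest earlier guarantee. To my knowledge, no earlier diagnostic has been proved to have both properties.

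Sections 2 and 3 define the diagnostic and prove (1.1). Section 4 bounds its cost. Section 5 gives the lower bounds, and Section 6 discusses related methods.

## 2. ADDING THE DATA ONE AT A TIME

Let $\pi_0$ be a proper prior on a parameter space $\Theta$. Given $\theta$ and $y_1,\dots,y_{k-1}$, the observation $y_k$ has density $\ell_k(\cdot\mid\theta)$ with respect to a $\sigma$-finite measure $dz$. Dependence on earlier observations is suppressed in the notation. All spaces are standard Borel, and all functions and kernels are jointly measurable. The marginal likelihood and the predictive density are

$$
Z_k=\int\prod_{i\le k}\ell_i(y_i\mid\theta)\,d\pi_0(\theta),\qquad
p_k(z)=\int \ell_k(z\mid\theta)\,d\pi_{k-1}(\theta),
$$

so that $Z_k=Z_{k-1}p_k(y_k)$.

Unless otherwise stated, *the data have the prior predictive distribution*. That is, $y_k$ has conditional density $p_k$. We ignore null sets of data, and in particular take $0<Z_k<\infty$. All random numbers used in simulation are independent of the data.

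For each $k$, let $P_k$ be a Markov kernel that depends only on $y_1,\dots,y_k$ and has $\pi_k$ as a stationary distribution. Choose run lengths $t_k\ge1$, which may depend on $y_1,\dots,y_{k-1}$. A *sweep* starts with $X_0\sim\pi_0$ and weight $W_0=1$. At stage $k$ it does the following.

1. Run $P_{k-1}$ from $\xi_1=X_{k-1}$ to obtain $\xi_1,\dots,\xi_{t_k}$.
2. Form the forecast density $f_k(z)=t_k^{-1}\sum_s\ell_k(z\mid\xi_s)$.
3. Set $W_k=W_{k-1}f_k(y_k)$. Take $X_k=\xi_s$ with probability proportional to $\ell_k(y_k\mid\xi_s)$, or $X_k=\xi_1$ if these all vanish.

This is a sequential Monte Carlo sampler of a known type (Chopin, 2002; Dau and Chopin, 2022).

The diagnostic applies to a larger class. Write $\langle\cdot\rangle$ for the average over the random numbers of one replicate, with everything else fixed. A *sequential sampler* consists of a random seed $U$, probability densities $f_k$ determined by $U,y_1,\dots,y_{k-1}$, and points $X_k$ determined by $U,y_1,\dots,y_k$. With

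$$
W_k=\prod_{i\le k}f_i(y_i),\qquad M_k=W_k/Z_k,
$$

it is required to satisfy

$$
\langle M_k\,g(X_k)\rangle=\pi_k(g),\qquad g\ge0,\quad 0\le k\le n. \tag{2.1}
$$

The weight $W_k$ is observable, whereas $M_k$ is not. The bootstrap particle filter is an example, with $\theta$ the latent trajectory and (2.1) its usual unbiasedness property (Del Moral, 2004).

**Lemma 2.1.** *A sweep is a sequential sampler. For every nonnegative function $F$ of its run at stage $k$,*

$$
\langle M_{k-1}F(\xi_1,\dots,\xi_{t_k})\rangle=E_{\rm stat}F(\xi_1,\dots,\xi_{t_k}), \tag{2.2}
$$

*where the right side refers to the chain $P_{k-1}$ started from $\pi_{k-1}$.*

The proof is by induction. Equation (2.1) holds at $k=0$. If it holds at $k-1$, the Markov property gives (2.2). Averaging over the choice of $X_k$ and using stationarity then gives

$$
\langle M_kg(X_k)\rangle
=\Big\langle \frac{M_{k-1}}{t_k}\sum_s\frac{\ell_k(y_k\mid\xi_s)}{p_k(y_k)}\,g(\xi_s)\Big\rangle=\pi_k(g).
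$$

We need one consequence of (2.1) for general sequential samplers. Taking $g=1$ gives $\langle M_{k-1}f_k(z)\rangle=p_k(z)$ for almost every $z$ with $p_k(z)>0$. Hence

$$
\Big\langle M_{k-1}\int_{\{p_k>0\}}f_k(z)\,dz\Big\rangle=1=\langle M_{k-1}\rangle .
$$

So, almost surely on $\{M_{k-1}>0\}$, the density $f_k$ is concentrated on $\{p_k>0\}$. Since $y_k$ has conditional density $p_k$, it follows that

$$
E\big[M_k1(y_k\in A)\mid\text{random numbers},\,y_1,\dots,y_{k-1}\big]=M_{k-1}\int_Af_k(z)\,dz \tag{2.3}
$$

for any set $A$ determined by the conditioning variables. In particular, $M_k$ is a martingale. The unknown density $p_k$ has cancelled from (2.3), leaving a density that the replicate can sample.

## 3. THE DIAGNOSTIC

### 3.1 The Rule

Run $N+1$ independent copies of a sequential sampler on the same data. One is the *reference*, marked by a superscript $0$. The other $N$ are the *replicates*. Say that two numbers *agree* if both are positive and finite and neither exceeds twice the other. For each replicate, let

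$$
A_k=\{z:\ W_{k-1}f_k(z)\ \text{and}\ W^0_{k-1}f^0_k(z)\ \text{agree}\}.
$$

At stage $k$, the replicate uses fresh random numbers to draw a *rehearsal observation* $Y_k^*$ from its own forecast $f_k$. It *drops out* if either $Y_k^*$ or the real observation $y_k$ lies outside $A_k$. The rehearsal observation has no other use.

Let $T$ be the first stage at which a given replicate drops out, with $T=\infty$ if it never does. Let $D_k$ be the number of replicates with $T\le k$. The diagnostic *passes* if $D_n=0$.

Finally, accept each surviving replicate independently with probability $W_n/(2W_n^0)$, which lies in $[1/4,1]$. The output consists of the points $X_n$ of the accepted replicates.

For a sweep, $Y_k^*$ is drawn from $\ell_k(\cdot\mid\xi_s)$ with $s$ uniform. Apart from the transitions themselves, the procedure needs at most three evaluations of a one-observation likelihood per state generated.

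Fix the data and the reference, and define

$$
s_k=\langle 1(T>k)\rangle,\qquad q_k=\langle M_k1(T\le k)\rangle,\qquad
\tilde\pi_k(g)=\frac{\langle M_k1(T>k)g(X_k)\rangle}{1-q_k}.
$$

If $q_k=1$, let $\tilde\pi_k$ be arbitrary. Thus $s_k$ is the probability of survival, and $q_k$ is the posterior mass carried by replicates that drop out. By (2.1),

$$
(1-q_k)\tilde\pi_k\le\pi_k,\qquad\text{and so}\qquad\|\tilde\pi_k-\pi_k\|\le q_k. \tag{3.1}
$$

The probability of acceptance is proportional to $M_n1(T>n)$. Therefore, given the data, the reference, and which replicates survive and are accepted, *the output points are independent with distribution $\tilde\pi_n$.*

### 3.2 The Error Bound

The simulation tells us about $s_n$, but the error depends on $q_n$. For a particular data set, very rare replicates can carry almost all the weight, so that both are near one. The main theorem shows that such data sets are improbable.

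**Theorem 3.1.** *Suppose the data have the prior predictive distribution. For any sequential sampler and any integers $0\le j<N$,*

$$
E[q_n;\,D_n\le j]\le 8\sum_{i=0}^j\frac1{N-i}. \tag{3.2}
$$

*Moreover, for every $x>0$,*

$$
\Pr\big(D_k\le j\text{ and }q_k\ge x\text{ for some }k\le n\big)\le\frac8x\sum_{i=0}^j\frac1{N-i}. \tag{3.3}
$$

With $j=0$, (3.1) and (3.2) give (1.1).

For the proof, let $\mathcal G_k$ be generated by the seed of the reference and $y_1,\dots,y_k$. Put

$$
e_k=\int_{A_k^c}f_k(z)\,dz,\qquad r_k=\langle1(T\ge k)(1-e_k)\rangle .
$$

The number $r_k$ is the probability of surviving through the rehearsal at stage $k$. It is $\mathcal G_{k-1}$-measurable, and

$$
s_k\le r_k\le s_{k-1}. \tag{3.4}
$$

A replicate with $T\ge k$ has $W^0_{k-1}/2\le W_{k-1}\le2W^0_{k-1}$. Hence $Z_{k-1}=\langle W_{k-1}\rangle\ge s_{k-1}W^0_{k-1}/2$, and

$$
M_{k-1}\le4/s_{k-1}\qquad\text{on }\{T\ge k\}. \tag{3.5}
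$$

Next, $1-q_k=\langle M_k1(T\ge k)1(Y_k^*\in A_k)1(y_k\in A_k)\rangle$. Averaging over the rehearsal contributes a factor $1-e_k$. By (2.3), averaging over the real observation contributes the same factor. Thus

$$
E[1-q_k\mid\mathcal G_{k-1}]=\langle M_{k-1}1(T\ge k)(1-e_k)^2\rangle .
$$

Using $1-(1-e_k)^2\le2e_k$ and (3.5), we get

$$
E[q_k\mid\mathcal G_{k-1}]\le q_{k-1}+8\,\frac{s_{k-1}-r_k}{s_{k-1}}, \tag{3.6}
$$

where the fraction is read as zero if $s_{k-1}=0$. On average, then, posterior mass is lost at most eight times as fast as surviving replicates fail their rehearsals.

Let

$$
\psi(s)=\sum_{i=0}^j\binom Ni(1-s)^is^{N-i},\qquad\Psi(s)=\int_0^s\frac{\psi(w)}w\,dw .
$$

The function $\psi$ is nondecreasing. The replicates are conditionally independent, so $\Pr(D_k\le j\mid\mathcal G_n)=\psi(s_k)$. The beta integral gives $\Psi(1)=\sum_{i\le j}(N-i)^{-1}$.

Define $H_k=q_k\psi(s_k)+8\Psi(s_k)$. By (3.4) and (3.6),

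$$
\begin{aligned}
E[H_k\mid\mathcal G_{k-1}]
&\le q_{k-1}\psi(r_k)+8\psi(r_k)\frac{s_{k-1}-r_k}{s_{k-1}}+8\Psi(r_k)\\
&\le q_{k-1}\psi(s_{k-1})+8\int_{r_k}^{s_{k-1}}\frac{\psi(w)}w\,dw+8\Psi(r_k)=H_{k-1}.
\end{aligned}
$$

So $H_k$ is a nonnegative supermartingale with $H_0=8\Psi(1)$. The left side of (3.2) equals $E[q_n\psi(s_n)]\le EH_n$, which proves (3.2).

For (3.3), let $\kappa$ be the first $k$ with $q_k\ge x$. Since $D_k$ is nondecreasing, the event in (3.3) is $\{\kappa\le n,\ D_\kappa\le j\}$. Its probability is

$$
E[\psi(s_\kappa);\,\kappa\le n]\le EH_{\kappa\wedge n}/x\le H_0/x .
$$

This completes the proof.

**Remark 3.1.** The bound (3.3) does not involve $n$, so it also covers an infinite stream of observations.

**Remark 3.2.** If the true density of the data is at most $\Lambda$ times the prior predictive density, both bounds hold with an extra factor $\Lambda$. One may also start from any $\pi_k$ that can be sampled exactly. The first $k$ observations are then arbitrary, and only the later ones need follow their predictive distribution.

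### 3.3 Small Steps

The rehearsal guards against a single observation that moves a great deal of mass to a place no replicate has seen. If the steps are known to be small, it is unnecessary, and one need only compare the running weights.

**Theorem 3.2.** *Suppose the data have the prior predictive distribution and $f_k\le Bp_k$ for every $k$, with $B$ a constant. If the rehearsals are omitted, Theorem 3.1 holds with $4B$ in place of $8$.*

For a sweep, the hypothesis holds whenever $\ell_k(z\mid\theta)\le B\ell_k(z\mid\theta')$ for all $z,\theta,\theta'$.

To prove the theorem, write $q_k=\langle M_k1(T<k)\rangle+\langle M_k1(T=k)\rangle$. Since $M_k\le BM_{k-1}$, (3.5) bounds the second term by $4B(s_{k-1}-s_k)/s_{k-1}$. The same integral comparison as before gives

$$
q_k\psi(s_k)+4B\Psi(s_k)\le\langle M_k1(T<k)\rangle\,\psi(s_{k-1})+4B\Psi(s_{k-1}).
$$

By (2.3), $\langle M_k1(T<k)\rangle$ has conditional mean $q_{k-1}$ given $\mathcal G_{k-1}$. So the left side is a supermartingale, and the rest of the argument is unchanged.

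From here on the rehearsals are included.

### 3.4 Error Bars

Let $g$ take values in $[0,1]$, and let $\mu=\pi_n(g)$. Suppose $K$ replicates are accepted. From each output point, run $P_n$ to obtain $u$ states, and average $g$ over that run. Let $\hat\mu$ and $S^2$ be the mean and unbiased sample variance of these $K$ averages. Let $\hat Z$ be the mean of the $N$ weights $W_n$.

**Corollary 3.3.** *Suppose the data have the prior predictive distribution, and let $\alpha,x\in(0,1)$. The probability that the diagnostic passes, $K\ge2$ and*

$$
|\hat\mu-\mu|>\sqrt{\frac{2S^2\log(4/\alpha)}K}+\frac{7\log(4/\alpha)}{3(K-1)}+x \tag{3.7}
$$

*is at most $\alpha+8/(Nx)$. With $b=\sqrt{\log(2/\alpha)/(2N)}$, the same bound holds for the probability that the diagnostic passes and*

$$
Z_n\notin\big[(1-4b)\hat Z,\ (1+4b)\hat Z/(1-x)\big].
$$

By Theorem 3.1, the probability of passing with $q_n\ge x$ is at most $8/(Nx)$. So consider $q_n<x$.

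Conditionally as in Section 3.1, the $K$ averages are independent and identically distributed in $[0,1]$. By (3.1) and stationarity, their common mean is within $q_n$ of $\mu$. The empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4, applied to both tails) says that, with probability at least $1-\alpha$, the sample mean of such variables differs from their common mean by at most the first two terms on the right of (3.7). This proves the first assertion.

Given $\mathcal G_n$, the $N$ variables $W_n1(T>n)$ are independent, lie in $[0,2W_n^0]$ and have mean $(1-q_n)Z_n$. By Hoeffding's inequality, their average is within $2bW_n^0$ of this mean with probability at least $1-\alpha$. When the diagnostic passes, that average is $\hat Z$, and $W_n^0\le2\hat Z$. This proves the second assertion.

## 4. HOW LONG THE RUNS NEED TO BE

### 4.1 False Alarms

Replicates drop out often only if the sampler estimates the marginal likelihood poorly.

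**Theorem 4.1.** *Suppose the data have the prior predictive distribution. For any sequential sampler,*

$$
\Pr(T\le n)\le18\,E|M_n-1| .
$$

Let $I=[2^{-1/2},2^{1/2}]$. Let $\zeta$ be the first $k$ with $M_k\notin I$, and define $\zeta^0$ in the same way for the reference. We prove that, for every stopping time $\kappa\le n$ of the data,

$$
\Pr(T\le\kappa)\le E\big[4+\sqrt2\,M_\zeta;\ \zeta\le\kappa\big]. \tag{4.1}
$$

Let $C_k$ be the set of $z$ for which $p_k(z)=0$ or $M_{k-1}f_k(z)/p_k(z)\notin I$. Define $C_k^0$ in the same way. Any two numbers in $I$ agree. So $T\le\kappa$ implies one of two events:

- $\zeta\wedge\zeta^0\le\kappa$;
- for some $k\le\kappa$, we have $\zeta\wedge\zeta^0\ge k$ and $Y_k^*\in C_k\cup C_k^0$.

The first has probability at most $2\Pr(\zeta\le\kappa)$. For the second, let $\mathcal F_k$ be generated by the two seeds and $y_1,\dots,y_k$. On $\{\zeta\wedge\zeta^0\ge k\}$, equation (2.3) gives

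$$
\int_{C_k}f_k(z)\,dz\le\sqrt2\,E[M_k1(\zeta=k)\mid\mathcal F_{k-1}].
$$

On the same event $f_k\le2p_k$ outside $C_k$, so

$$
\int_{C_k^0\setminus C_k}f_k(z)\,dz\le2\Pr(\zeta^0=k\mid\mathcal F_{k-1}).
$$

Multiply by $1(\kappa\ge k)$, which is $\mathcal F_{k-1}$-measurable, take expectations and sum over $k$. The second event has probability at most $\sqrt2E[M_\zeta;\zeta\le\kappa]+2\Pr(\zeta\le\kappa)$. This proves (4.1).

For $w\ge0$ outside $I$,

$$
4+\sqrt2\,w\le\min\{18|w-1|,\ 60(w-1)^2\}. \tag{4.2}
$$

The theorem follows by taking $\kappa=n$, since $|M_k-1|$ is a submartingale.

### 4.2 Asymptotic Variances

Now consider sweeps with reversible kernels. For $g\in L^2(\pi_k)$, let $E_g$ be the spectral measure of $g-\pi_k(g)$ under $P_k$, and define

$$
v_k(g)=\int\frac{1+\lambda^+}{1-\lambda^+}\,dE_g(\lambda),\qquad\lambda^+=\max(\lambda,0).
$$

Put $v_k(g)=\infty$ if $g\notin L^2(\pi_k)$. When the spectrum is nonnegative, $v_k(g)$ is the asymptotic variance of Kipnis and Varadhan (1986). In general it exceeds that variance by at most $\operatorname{Var}_{\pi_k}g$.

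The average $\bar g$ over a stationary run of length $t$ satisfies

$$
t\operatorname{Var}\bar g=\int\Big[1+2\sum_{s=1}^{t-1}\Big(1-\frac st\Big)\lambda^s\Big]dE_g(\lambda)\le v_k(g). \tag{4.3}
$$

For $\lambda\ge0$, compare the sum with a geometric series. For $\lambda<0$, its terms alternate and decrease in size, so the sum is nonpositive.

Define

$$
\sigma_k^2=\int v_{k-1}\Big(\frac{\ell_k(z\mid\cdot)}{p_k(z)}\Big)\,p_k(z)\,dz,\qquad V=\sum_{k=1}^n\sigma_k^2 .
$$

The quantity $\sigma_k^2$ measures how well the chain estimates the predictive density of the next observation. It depends on $y_1,\dots,y_{k-1}$ and may be infinite.

**Theorem 4.2.** *Suppose the data have the prior predictive distribution. For sweeps with reversible kernels and every $b>0$,*

$$
\Pr\Big(T\le n\ \text{ and }\ \sum_{k=1}^n\frac{\sigma_k^2}{t_k}\le b\Big)\le85\,b .
$$

Let $\kappa$ be the largest $k\le n$ with $\sum_{i\le k}\sigma_i^2/t_i\le b$. The event $\{\kappa\ge k\}$ depends only on $y_1,\dots,y_{k-1}$, so $\kappa$ is a stopping time. Put

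$$
\chi_k=\int_{\{p_k>0\}}(f_k/p_k-1)^2\,p_k\,dz .
$$

By (2.2) and (4.3), $\langle M_{k-1}\chi_k\rangle\le\sigma_k^2/t_k$.

The increment $M_k-M_{k-1}$ has conditional second moment $M_{k-1}^2\chi_k$, and $M_{k-1}\le\sqrt2$ on $\{\zeta\ge k\}$. The second moments of the increments up to $\zeta\wedge\kappa$ therefore sum to at most

$$
\sqrt2\sum_kE[M_{k-1}\chi_k;\,\kappa\ge k]\le\sqrt2\,E\sum_{k\le\kappa}\frac{\sigma_k^2}{t_k}\le\sqrt2\,b .
$$

By orthogonality, $E(M_{\zeta\wedge\kappa}-1)^2\le\sqrt2\,b$. Now (4.1) and (4.2) give $\Pr(T\le\kappa)\le60\sqrt2\,b\le85b$. On the event in the theorem $\kappa=n$, which completes the proof.

### 4.3 Chains with a Spectral Gap

Theorem 4.2 calls for runs of length proportional to $N$. With a spectral gap and small steps, length proportional to $\log N$ suffices. This bound holds for each fixed data set.

**Theorem 4.3.** *Fix the data. Suppose that for each $k\le n$ the norm of $P_{k-1}$ on the mean-zero functions in $L^2(\pi_{k-1})$ is at most $1-1/\tau$, and that $\ell_k(z\mid\theta)\le Bp_k(z)$ for all $z,\theta$. Then sweeps with $t_k=t$ satisfy*

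$$
\Pr(T\le n\mid y_1,\dots,y_n)\le11Bn\exp\Big(-\frac t{16\tau B^2n^2}\Big).
$$

We use Hoeffding's inequality for Markov chains (Fan, Jiang and Sun, 2021). Suppose a stationary chain has norm at most $\lambda$ on mean-zero functions. Then the average of a $[0,B]$-valued function over $t$ states deviates from its mean by more than $a$ with probability at most

$$
2\exp\Big(-\frac{1-\lambda}{1+\lambda}\,\frac{2ta^2}{B^2}\Big).
$$

Take $a=1/(4n)$, and put $\rho_k=f_k/p_k$ and $\rho_k^0=f_k^0/p_k$. A product of at most $n$ numbers in $[1-a,1+a]$ lies in $[3/4,e^{1/4}]\subset I$. So the replicate survives unless, at some stage, one of

$$
\rho_k(y_k),\qquad\rho_k^0(y_k),\qquad\rho_k(Y_k^*),\qquad\rho_k^0(Y_k^*)
$$

differs from one by more than $a$. At the first such stage, $M_{k-1}$ and $M_{k-1}^0$ are both at least $3/4$.

For fixed $z$ with $p_k(z)>0$, (2.2) gives

$$
\big\langle1\big(M_{k-1}\ge\tfrac34,\ |\rho_k(z)-1|>a\big)\big\rangle\le\tfrac83\exp\{-ta^2/(\tau B^2)\}=:\beta,
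$$

and likewise for the reference. Each of the two events involving $y_k$ thus has probability at most $\beta$. Given both seeds, $Y_k^*$ has density at most $Bp_k$, so each of the other two has probability at most $B\beta$. The total is at most $n(2+2B)\beta$. Since $B\ge1$, the theorem follows.

### 4.4 A Procedure That Stops by Itself

The variances need not be known. Fix $g:\Theta\to[0,1]$ and $\varepsilon,\alpha\in(0,1)$. In round $r=1,2,\dots$, use fresh random numbers to run the diagnostic with sweeps, followed by the final runs of Section 3.4, taking

$$
N=N_r=\Big\lceil\frac{500r^2}{\alpha\varepsilon}\Big\rceil,\qquad t_k=2^r,\qquad u=n2^r .
$$

Stop at the first round in which the diagnostic passes, $K\ge N_r/8$ and $S^2\le\varepsilon/2$. Return $\hat\mu$ and the $K$ draws from that round.

**Theorem 4.4.** *Suppose the data have the prior predictive distribution.*

*(a) For any kernels as in Section 2, the probability that the procedure stops with $|\hat\mu-\mu|>\varepsilon$ or $\|\tilde\pi_n-\pi_n\|>\varepsilon$ is at most $\alpha$.*

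*(b) If the kernels are reversible, then with probability at least $1-\alpha$ the total number of states generated is at most*

$$
C\,\frac{n(1+V)+v_n(g)}{\alpha^3\varepsilon^2}\,\log^6(2A),\qquad A=\frac{1+V+v_n(g)/n}{\alpha^2\varepsilon}.
$$

*Here $C$ is a universal constant, and $V$ and $v_n(g)$ are evaluated at the observed data. The bound is vacuous for data at which either is infinite.*

For (a), apply the proof of Corollary 3.3 in round $r$, with $\alpha/(4r^2)$ in place of $\alpha$ and $x=\varepsilon/2$. The logarithm in (3.7) is then

$$
\log(16r^2/\alpha)\le2.8\,r^2/\alpha\le0.0056\,\varepsilon N_r .
$$

At a stopping round, $K\ge N_r/8$, $K-1\ge N_r/16$ and $S^2\le\varepsilon/2$. So each of the first two terms on the right of (3.7) is less than $\varepsilon/4$. Either kind of error therefore requires a failure of the empirical Bernstein inequality or a pass with $q_n\ge\varepsilon/2$. Summing over rounds bounds the probability by

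$$
\sum_r\Big(\frac\alpha{4r^2}+\frac{16}{\varepsilon N_r}\Big)<\alpha .
$$

For (b), work on $\{A<\infty\}$. Let $R$ be the first $r$ such that

$$
2^r\ge\frac{1000r^2N_r(1+V)}\alpha\qquad\text{and}\qquad n2^r\ge\frac{10v_n(g)}{\alpha\varepsilon}.
$$

This is a function of the data. Imagine that all rounds are simulated. If round $R$ does not meet the stopping conditions, one of the following occurs in that round.

1. The diagnostic does not pass. Apply Theorem 4.2 in round $r$ with $b=\alpha/(1000r^2N_r)$, and sum over replicates and rounds. The probability is at most $\sum_r0.085\,\alpha/r^2<0.15\alpha$.
2. It passes with $q_n>1/2$. By Theorem 3.1, the probability is at most $\sum_r16/N_r<0.06\alpha$.
3. It passes with $K<N_R/8$. Each acceptance probability is at least $1/4$. By Hoeffding's inequality, the probability given the data is at most $e^{-N_R/32}\le2^{-R}\le0.001\alpha$.
4. It passes with $q_n\le1/2$ and $K\ge N_R/8$, but $S^2>\varepsilon/2$. Here $\tilde\pi_n\le2\pi_n$ by (3.1), so (4.3) bounds the conditional mean of $S^2$ by $2v_n(g)/u$. By Markov's inequality, the probability is at most $0.4\alpha$.

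These probabilities sum to less than $\alpha$.

Both conditions defining $R$ hold once $2^r\ge C_1r^4A$, for a universal $C_1$. Hence $R\le C_2\log(2A)$ and $2^R\le C_2A\log^4(2A)$. The first $R$ rounds generate at most $C_3\,n2^RR^2/(\alpha\varepsilon)$ states. This proves (b).

When the spectrum is nonnegative, $v_n(g)/\varepsilon^2$ is the order of the length that the central limit theorem prescribes for one long run. At fixed confidence and up to logarithms, the guarantee costs an additional $n(1+V)/\varepsilon^2$ steps.

### 4.5 Examples

Suppose each observation takes at most $m$ values. Since $\ell_k^2\le\ell_k$,

$$
\sum_zp_k(z)\operatorname{Var}_{\pi_{k-1}}\frac{\ell_k(z\mid\cdot)}{p_k(z)}\le m-1 .
$$

If the reversible chains along the observed data sequence have spectral gaps at least $1/\tau$, with $\tau\ge1$, then $V\le2\tau(m-1)n$. For binary regression this is $2\tau n$, whatever the prior or the number of covariates. The procedure does not need to be told $\tau$.

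In a mixture model with a symmetric prior, the chains may never switch the labels of the components. Suppose the kernels commute with relabeling. The likelihoods are invariant under relabeling, so the same bound holds with the spectral gap restricted to invariant functions. The full gap may be zero, yet Theorem 4.4 still concerns total variation distance from the full posterior.

## 5. WHAT CANNOT BE DONE

Consider any procedure that either returns a point of $\Theta$ or declines to answer. Let $\nu_y$ be the subprobability distribution of its answer for data $y$. Define its *undetected error* by

$$
\Delta(y)=\sup_A\big|\nu_y(A)-\nu_y(\Theta)\,\pi_n(A)\big| .
$$

If our procedure returns its first accepted point when the diagnostic passes, then $E\Delta\le8/N$. For any procedure and any point $\theta^*$,

$$
\Delta(y)\ge\nu_y(\Theta\setminus\{\theta^*\})-\pi_n(\Theta\setminus\{\theta^*\}). \tag{5.1}
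$$

In this section $\Theta$ is finite, the prior is uniform and the observations are bits. The procedure knows the prior and the data, and learns about the model through queries. In the *flat model* the bits are independent and fair for every $\theta$. Every posterior is then uniform, and a useful procedure should answer quickly.

### 5.1 Tempering

First suppose that a query at $\theta$ returns the likelihood of the whole observed data set. Such queries suffice to run Metropolis-Hastings chains with model-independent proposals. They also suffice for multiple starts, tempering in arbitrarily small steps, Metropolis-coupled chains and any diagnostic computed from these.

**Theorem 5.1.** *Let $\Theta=\{0,1\}^d$ and $n=2d$. Suppose that in the flat model a procedure answers after at most $Q$ such queries with probability at least $p$. Then there is a model in which, for data from its own prior predictive distribution,*

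$$
E\Delta\ge p-(Q+2)2^{-d}.
$$

For $b,c\in\{0,1\}^d$, define a model as follows. The first $d$ bits equal $b$. The last $d$ bits, denoted by $w$, equal $\theta\oplus c$ with probability $1-2^{-d}$ and are otherwise uniform. Here $\oplus$ is addition modulo two. The likelihood is the witch's hat

$$
2^{-2d}+(1-2^{-d})\,1(\theta=\theta^*),\qquad\theta^*=w\oplus c .
$$

Away from $\theta^*$ it equals the likelihood of the flat model. The posterior mass away from $\theta^*$ is at most $2^{-d}$.

Choose $b$ and $c$ uniformly. The data are then uniform, and $\theta^*$ is uniform and independent of them. Run the procedure in both models with the same data and random numbers. The two executions coincide until $\theta^*$ is queried. The probability that the flat execution answers within $Q$ queries, without querying or returning $\theta^*$, is at least $p-(Q+1)2^{-d}$. By (5.1), the asserted bound holds on average over $b,c$, and hence for some $b,c$.

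### 5.2 Arbitrary Data

Now let a query at $\theta$ reveal the entire distribution of the data under $\theta$, including all the conditional densities $\ell_k$.

**Theorem 5.2.** *Let $|\Theta|=8(Q+1)$ and $2^n\ge8|\Theta|$. Suppose that in the flat model a procedure answers after at most $Q$ such queries with probability at least $1/2$. Then there is a model in which $\Delta(w)\ge1/4$ for some data set $w$, and*

$$
E\Delta\ge\frac1{32(Q+1)} .
$$

Modify the flat model so that one point $\theta^*$ always produces the string $w$. Given data $w$, the posterior mass away from $\theta^*$ is at most $|\Theta|2^{-n}\le1/8$. Choose $\theta^*$ and $w$ independently and uniformly, and couple with the flat execution on data $w$ as before. By (5.1), the average of $\Delta(w)$ is at least

$$
\frac12-\frac{Q+1}{|\Theta|}-\frac18=\frac14 .
$$

Fix $\theta^*,w$ attaining this bound. In that model $w$ has prior predictive probability at least $1/|\Theta|$, which proves the theorem.

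The theorem allows $Q$ to be exponential in $n$. So no black-box procedure that is fast on easy problems can be sure for every data set.

It also shows that (1.1) is sharp up to a constant. Sweeps with $t_k=1$ query at most $N+1$ points, and in the flat model they produce an answer with probability at least $1/2$. Their expected undetected error is therefore at least $1/(32(N+2))$ in some model.

## 6. DISCUSSION OF EARLIER METHODS

The sampler is not new. Adding data sequentially, with importance weights and then with Markov chain moves, was developed by Kong, Liu and Wong (1994), Gilks and Berzuini (2001) and Chopin (2002). Identity (2.1) also underlies annealed importance sampling (Neal, 2001). Finite-sample bounds such as those of Marion, Mathews and Schmidler (2023) take mixing bounds as inputs. Quantities resembling $V$ govern slowly driven physical systems (Sivak and Crooks, 2012) and annealed Langevin algorithms (Guo, Tao and Chen, 2025).

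Monitoring importance weights is also customary. Chatterjee and Diaconis (2018) showed that their sample variance can be badly misleading and proposed monitoring the largest weight instead. Theorem 5.1 shows that no rule of this kind is sure for black-box tempering. Theorems 3.1 and 3.2 identify conditions under which agreement of weights is a guarantee.

Two earlier approaches also assume that the data come from the model. Elvira, Míguez and Djurić (2017) draw fictitious observations from a particle filter's forecast and test the rank of the real observation among them. This checks calibration of the forecasts, a necessary condition for accuracy. The rehearsals here also use fictitious observations, but they serve to estimate the rate at which posterior mass is lost.

The other approach tests an algorithm on data sets simulated together with their parameters (Geweke, 2004; Cook, Gelman and Rubin, 2006). Bidirectional Monte Carlo uses the known parameter as an exact posterior draw, and so bounds the error on a simulated data set (Grosse, Ghahramani and Adams, 2015; Grosse, Ancha and Roy, 2016). One can obtain a prior predictive guarantee in this way by lengthening the runs until they suffice for nearly all simulated data sets. But if half the data sets are intractable, that requires intractably long runs even when the observed data are easy. Theorem 3.1 needs no exact posterior draw, and the cost in Theorem 4.4 is governed by the data in hand.

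## 7. GENERAL DISCUSSION

The diagnostic uses an idea from each side of the 1992 debate. It follows a family of distributions, as Geyer proposed, and it compares independent replicates, as Gelman and Rubin proposed. The martingale property of posteriors is what turns this combination into a proof.

The guarantee has real restrictions. It bounds the joint probability of passing and being wrong, averaged over the prior predictive distribution. It says little about data that are very atypical of that distribution, as may happen with a vague prior or a poor model. Theorem 5.2 shows that some such restriction is necessary in the black-box setting. The one-observation densities must be available with their normalizing constants, and the kernels must not be tuned on observations that have not yet been added. The constants have not been optimized, and no numerical performance is claimed.

Under these conditions, one does not need to know how fast a chain mixes in order to report a valid Monte Carlo error. The mixing rate determines only how long one waits for the report.
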